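\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A short proof of the asymptotic normality of the tail index
estimator for truncated Pareto-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Beirlant, Fraga Alves and Gomes (2015) obtained the asymptotic bias and
distribution of the tail index estimator of Aban, Meerschaert and Panorska
(2006) for Pareto-type data truncated at a point that grows with the sample
size. Their proof treats rough and light truncation separately and rests on a
Wiener approximation of uniform order statistics. We give one elementary
argument for both cases. After conditioning on the threshold and on the sample
maximum, the estimating equation compares an average of independent truncated
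exponential variables with their exact mean, up to a small perturbation. The
classical central limit theorem and the mean value theorem then give the result.
The rate condition previously imposed under light truncation is not needed.
\end{abstract}

\section{Introduction}

A positive random variable $W$, with distribution function $F_W=1-\bar F_W$ and
quantile function $Q_W$, is of Pareto (Pa) type with index $\alpha>0$ if
\begin{equation}
U_W(y):=Q_W(1-1/y)=y^{\xi}\ell_U(y),\qquad y>1,\quad \xi=1/\alpha,
\label{patype}
\end{equation}
with $\ell_U$ slowly varying at infinity. When values beyond a level $T$ cannot
occur, one observes instead a sample from the truncated distribution
$F_T(x)=F_W(x)/F_W(T)$, $x\le T$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the
order statistics of $n$ independent observations from $F_T$, and put
\[
H_{k,n}=\frac1k\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad
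R_{k,n}=\frac{X_{n-k,n}}{X_{n,n}} .
\]
Truncation biases the Hill (1975) estimator $H_{k,n}$ of $\xi$. Aban {\it et al.}
(2006) therefore estimated $\alpha$ by the solution $a=\hat\alpha^T_{k,n}>0$ of
the likelihood equation
\begin{equation}
H_{k,n}=\frac1a+\frac{R_{k,n}^{a}\log R_{k,n}}{1-R_{k,n}^{a}} .
\label{est}
\end{equation}

Theorem 1 of Beirlant {\it et al.} (2015) gives the large sample behaviour of
$1/\hat\alpha^T_{k,n}$ when $T=T_n\to\infty$. It covers rough truncation, where
the removed probability mass is comparable to $k/n$, and light truncation, where
it is much smaller. The proof uses four expansions, one for each of $H_{k,n}$
and $\log R_{k,n}$ in each regime. These draw on a Wiener approximation of the
uniform tail quantile process and on the asymptotic theory of the Hill
estimator. A consistency argument and a bivariate Taylor expansion complete the
derivation. A version with trimming appears in Beirlant {\it et al.} (2014).
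Beirlant {\it et al.} (2017) treat a generalized Pareto analogue, again through
a Wiener approximation.

Our aim is to prove this theorem by one argument that needs neither such an
approximation nor any result on the Hill estimator. Suppose for a moment that
$\ell_U$ is constant. Given {\it both} $X_{n-k,n}$ and $X_{n,n}$, the $k-1$
log-excesses between them are independent truncated exponential variables, and
the right hand side of \eqref{est} at $a=\alpha$ is exactly their mean. So the
fluctuations of the threshold and of the maximum cancel from \eqref{est} and
never have to be expanded. A non-constant $\ell_U$ adds a uniformly small term,
for which the law of large numbers suffices.

The ingredients have a long history. The likelihood equation of the truncated
exponential distribution was studied by Deemer and Votaw (1955), and the
monotonicity of \eqref{est} is in Aban {\it et al.} (2006). Conditioning on
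sample extremes is a known device for a fixed parametric truncated exponential
family: see Bar-Lev (1984) and, for two-sided families such as the strict
truncated Pa model, Akahira {\it et al.} (2016). Random centering of Hill-type
statistics at their mean given the threshold occurs in Cs\"org\H{o} and Mason
(1985) and Segers (2001); see Kevei {\it et al.} (2020) for a proof by
conditioning. Here the two-sided conditioning is applied to Pa-type tails with a
moving truncation point.

Section 2 places both regimes in one family of distributions. Section 3 states
the theorem, and Section 4 concludes. The proof is in the Appendix. References to
Beirlant {\it et al.} (2015) follow the arXiv version. Their further results on
quantile estimators and tests are not considered here.

\section{Rough and light truncation on the exponential scale}

Let $D_T=\bar F_W(T)/F_W(T)$. The quantile function of $F_T$ is
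$Q_T(p)=Q_W(pF_W(T))$, that is,
\begin{equation}
Q_T(1-u)=U_W\Big(\frac{1+D_T}{D_T+u}\Big),\qquad 0<u<1 .
\label{QT}
\end{equation}
As $n\to\infty$, we assume that $k=k_n$ and $T=T_n$ satisfy
\begin{equation}
k\to\infty,\qquad k/n\to0,\qquad T\to\infty,\qquad
k/(nD_T)\to\kappa\in(0,\infty].
\label{regime}
\end{equation}
Truncation is {\it rough} if $\kappa<\infty$ and {\it light} if $\kappa=\infty$.
The latter case includes $T=\infty$, $D_T=0$. We set
$\lambda=\log(1+\kappa)\in(0,\infty]$.

For $x\in(0,\infty]$ and $0<u\le1$ define
\begin{equation}
g_x(u)=-\log\{e^{-x}+(1-e^{-x})u\},\quad\mbox{so that}\quad
0\le g_x(u)\le\min(x,-\log u).
\label{g}
\end{equation}
If $V$ is uniform on $(0,1)$, then $g_x(V)$ has the truncated exponential
density $e^{-y}/(1-e^{-x})$ on $(0,x)$. Its mean and variance are
\begin{equation}
m(x)=1-\frac{x}{e^x-1},\qquad
v(x)=1-\frac{x^2e^x}{(e^x-1)^2}=m(x)-xm'(x).
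\label{mv}
\end{equation}
The functions $m$, $m'$, $v$ are continuous on $(0,\infty]$ when given the values
$1$, $0$, $1$ at infinity. Being a non-degenerate variance, $v$ is positive.

Put $S=-\log R_{k,n}$ and $\hat\xi=1/\hat\alpha^T_{k,n}$. When $S>0$, equation
\eqref{est} reads
\begin{equation}
H_{k,n}=G(\hat\xi),\qquad\mbox{where}\quad G(s)=s\,m(S/s),\quad G'(s)=v(S/s)>0 .
\label{G}
\end{equation}
In particular it has at most one positive solution.

\section{Asymptotics of the tail index estimator}

As in Beirlant {\it et al.} (2015), we assume that for some $\rho<0$ and all $s>0$
\begin{equation}
\lim_{x\to\infty}\frac1{b(x)}\log\frac{\ell_U(sx)}{\ell_U(x)}
=h_\rho(s):=\frac{s^\rho-1}{\rho},
\label{second}
\end{equation}
where $b$ is ultimately of one sign and $|b|$ is regularly varying with index
$\rho$. Below, $\mathcal W=\mathcal W_n$ is a standard Wiener process defined
together with the sample on a suitable probability space.

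\begin{thm}
Assume \eqref{patype}, \eqref{regime} and \eqref{second}. With probability
tending to one, \eqref{est} has a unique positive solution, and the following
hold.
\begin{enumerate}[(a)]
\item If $\kappa<\infty$, then
\[
1/\hat\alpha^T_{k,n}-1/\alpha=\frac1{\delta_\kappa}
\Big(\frac{\mathcal N^{(1)}_\kappa}{\alpha\sqrt k}
+b(1/\bar F_W(T))\,\beta_\kappa\Big)(1+o_p(1)),
\]
where $\beta_\kappa=A_\kappa-B_\kappa c_\kappa$ and
\begin{align*}
\mathcal N^{(1)}_\kappa&=\mathcal W(1)\Big\{1-\frac{\log(1+\kappa)}\kappa\Big\}
-\int_0^1\mathcal W(u)\,d\log(1+\kappa u)\sim\mathcal N(0,\delta_\kappa),\\
A_\kappa&=\int_0^1h_\rho\Big(\frac1{1+\kappa u}\Big)du-B_\kappa,\qquad
B_\kappa=h_\rho\Big(\frac1{1+\kappa}\Big),\\
c_\kappa&=\frac1\kappa-\frac{1+\kappa}{\kappa^2}\log(1+\kappa),\qquad
\delta_\kappa=1-\frac{1+\kappa}{\kappa^2}\log^2(1+\kappa).
\end{align*}
The asymptotic variance is thus $1/(k\delta_\kappa\alpha^2)$.
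\item If $\kappa=\infty$, then
\[
1/\hat\alpha^T_{k,n}-1/\alpha=
\Big(\frac{\mathcal N^{(2)}}{\alpha\sqrt k}+\frac{b(n/k)}{1-\rho}\Big)(1+o_p(1)),
\]
where $\mathcal N^{(2)}=\mathcal W(1)-\int_0^1u^{-1}\mathcal W(u)\,du
\sim\mathcal N(0,1)$.
\end{enumerate}
\end{thm}

\noindent
{\bf Remark 1.} This is Theorem 1 of Beirlant {\it et al.} (2015), except that
their part (b) also requires $D_T\log(k/(nD_T))=o((n/k)^{-1+\rho})$. That
condition makes the effect of truncation on $H_{k,n}$ negligible. It can be
dropped because the same effect is present on both sides of \eqref{est}. For
example, let $\bar F_W(w)=1/(1+w^\alpha)$, so that $b(x)=\xi/x$, and take
$k\sim\sqrt n$ and $nD_T=k^{3/4}$. By \eqref{tL} and \eqref{H} below,
$H_{k,n}-\xi$ is then of exact order $k^{-1/4}\log k$. Nevertheless
$\sqrt k(\hat\xi-\xi)\to_d\mathcal N(0,\xi^2)$.

\medskip\noindent
{\bf Remark 2.} The process $\mathcal W$ serves only to represent a normal
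variable, and we construct it directly. The theorem also holds with the
particular $\mathcal W$ that approximates the tail quantile process in the
original proof. This is checked at the end of the Appendix.

\section{Conclusion}

Conditioning on the maximum as well as on the threshold simplifies the analysis
of $\hat\alpha^T_{k,n}$ in three ways.
\begin{itemize}
\item Rough and light truncation become the cases $\lambda<\infty$ and
$\lambda=\infty$ of one expansion, with no extra rate condition on $T$.
\item Normality comes from the central limit theorem for independent variables
with one fixed distribution.
\item The variance requires no covariance calculation. By \eqref{mv} and
\eqref{G}, $\delta_\kappa=v(\lambda)$ is both the variance of one summand and the
limiting slope of the estimating equation.
\end{itemize}

\section*{Appendix: Proof of the asymptotic result}

From regular variation we use Karamata's uniform convergence theorem (Bingham
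{\it et al.}, 1987, Theorem 1.5.2): since $\rho<0$, the convergence
$b(sx)/b(x)\to s^\rho$ is uniform in $s\ge s_0$, for every $s_0>0$. Also
$b(x)\to0$. Put
\[
\phi(y)=h_\rho(e^y),\qquad 0\le y\le\infty .
\]
This function is bounded, increasing, concave and $1$-Lipschitz, with $\phi(0)=0$
and $\phi(\infty)=-1/\rho$. The first proposition is standard (compare de Haan
and Ferreira, 2006, Appendix B.2). We prove it for completeness.

\begin{prop}
As $x\to\infty$, uniformly in $y\ge0$,
\[
\log\{U_W(xe^y)/U_W(x)\}=\xi y+b(x)\{\phi(y)+o(1)\}.
\]
\end{prop}

\begin{proof}
Let $f=\log\ell_U$ and $d(x)=f(2x)-f(x)\sim h_\rho(2)b(x)$. Since
$d(2x)/d(x)\to2^\rho<1$, domination by a geometric series gives
\[
r(x):=\sum_{j\ge0}d(2^jx)\sim\frac{d(x)}{1-2^\rho}\sim-\frac{b(x)}\rho .
\]
The series telescopes, and $f(2^jsx)-f(2^jx)\to0$ as $j\to\infty$. Hence
$f(sx)-f(x)=r(x)-r(sx)$. By the uniform convergence theorem this equals
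$b(x)\{h_\rho(s)+o(1)\}$ uniformly in $s\ge1$.
\end{proof}

We may take $X_{n-j+1,n}=Q_T(1-U_{j,n})$, where $U_{1,n}<\dots<U_{n,n}$ are
uniform order statistics. Given $U_{1,n}$ and $U_{k+1,n}$, the $k-1$ points
between them, listed in random order, are independent and uniform on that
interval. They can therefore be written as
\[
U_{1,n}+(U_{k+1,n}-U_{1,n})V_i,\qquad 1\le i<k,
\]
with $V_i$ independent, uniform on $(0,1)$, and independent of
$(U_{1,n},U_{k+1,n})$. By the classical central limit theorem,
\begin{equation}
Z_n:=\frac1{\sqrt k}\sum_{i<k}\{g_\lambda(V_i)-m(\lambda)\}
\to_d\mathcal N(0,v(\lambda)).
\label{Z}
\end{equation}
The next proposition is the common form of parts (a) and (b). Set
\[
b_n=b\Big(\frac1{D_T+k/n}\Big),\quad \eta_n=\frac1{\sqrt k}+|b_n|,\quad
\mu=\int_0^1\phi(g_\lambda(u))\,du-m'(\lambda)\phi(\lambda).
\]

\begin{prop}
With probability tending to one $\hat\xi$ exists and is unique, and
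\begin{equation}
v(\lambda)(\hat\xi-\xi)=\xi Z_n/\sqrt k+\mu b_n+o_p(\eta_n).
\label{main}
\end{equation}
\end{prop}

\begin{proof}
Define
\begin{equation}
t=\frac{1+D_T}{D_T+U_{k+1,n}},\qquad
L=\log\frac{D_T+U_{k+1,n}}{D_T+U_{1,n}} .
\label{tL}
\end{equation}
By \eqref{QT} and \eqref{g}, the threshold $X_{n-k,n}$ is $U_W(t)$, the maximum
is $U_W(te^L)$, and the observations between them are $U_W(te^{g_L(V_i)})$,
$i<k$. Recall that $nU_{k+1,n}/k\to_p1$ by Chebyshev's inequality, and that
$nU_{1,n}$ has a standard exponential limit. Hence
\[
L\to_p\lambda,\qquad L\le\log(U_{k+1,n}/U_{1,n})=O_p(\log k),\qquad
t\,(D_T+k/n)\to_p1 .
\]
In particular $t\to_p\infty$ and $b(t)/b_n\to_p1$. Proposition 1 now gives
\begin{align}
S&=\xi L+b_n\phi(\lambda)+o_p(|b_n|),\label{S}\\
H_{k,n}&=\frac\xi k\sum_{i<k}g_L(V_i)+\frac{b_n}k\sum_{i<k}\phi(g_L(V_i))
+o_p(\eta_n),\label{H0}
\end{align}
where the term $S/k=O_p(k^{-1}\log k)$ due to the maximum is part of the last
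remainder.

Next we replace $L$ by $\lambda$ everywhere except in the centering. Let
$\varepsilon(x)$ be the norm of $g_x-g_\lambda$ in $L^2(0,1)$. By \eqref{g} and
dominated convergence, $\varepsilon(x)\to0$ as $x\to\lambda$, so
$\varepsilon(L)\to_p0$. The $V_i$ are independent of $L$. Conditionally on $L$,
the variables
\[
\frac1{\sqrt k}\sum_{i<k}\{g_L(V_i)-m(L)\}-Z_n
\quad\mbox{and}\quad
\frac1k\sum_{i<k}\{\phi(g_L(V_i))-\phi(g_\lambda(V_i))\}
\]
thus have second moments at most $\varepsilon(L)^2$: the first is a normalized
sum of independent centered terms, and in the second $\phi$ is $1$-Lipschitz.
Both are therefore $o_p(1)$. With the law of large numbers, \eqref{H0} becomes
\begin{equation}
H_{k,n}=\xi m(L)+\frac{\xi Z_n}{\sqrt k}+b_n\int_0^1\phi(g_\lambda(u))\,du
+o_p(\eta_n).
\label{H}
\end{equation}
On the other hand, \eqref{S}, the mean value theorem and the continuity of $m'$
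at $\lambda$ give
\[
G(\xi)=\xi m(S/\xi)=\xi m(L)+b_nm'(\lambda)\phi(\lambda)+o_p(|b_n|).
\]
On subtracting, the term $\xi m(L)$ cancels:
\[
\Delta:=H_{k,n}-G(\xi)=\xi Z_n/\sqrt k+\mu b_n+o_p(\eta_n)\to_p0 .
\]

It remains to invert $G$. Fix $0<x_0<\lambda/2$ and let
$v_0=\min_{[x_0,\infty]}v>0$. With probability tending to one, $S\ge2\xi x_0$ and
$|\Delta|<v_0\xi$. Then $G'\ge v_0$ on $(0,2\xi]$, so \eqref{G} has a solution,
necessarily unique, with $|\hat\xi-\xi|\le|\Delta|/v_0\to_p0$. Finally
$\Delta=v(S/\tilde\xi)(\hat\xi-\xi)$ for some $\tilde\xi$ between $\xi$ and
$\hat\xi$, and $v(S/\tilde\xi)\to_pv(\lambda)>0$. Since $\Delta=O_p(\eta_n)$, this
proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We rewrite \eqref{main} in the notation of the theorem.

{\it The constants.} If $\kappa=\infty$, then $v(\lambda)=1$, $b_n\sim b(n/k)$ and
$\mu=\int_0^1h_\rho(1/u)\,du=1/(1-\rho)$. If $\kappa<\infty$, then
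\[
v(\lambda)=\delta_\kappa,\qquad m'(\lambda)=-c_\kappa,\qquad
g_\lambda(u)=\log\frac{1+\kappa}{1+\kappa u},
\]
and $b_n\sim q^\rho\,b(1/\bar F_W(T))$ with $q=1/(1+\kappa)$. The identity
$q^\rho h_\rho(s)=h_\rho(qs)-h_\rho(q)$ yields
$q^\rho\int_0^1\phi(g_\lambda(u))\,du=A_\kappa$ and
$q^\rho\phi(\lambda)=-B_\kappa$. Hence $q^\rho\mu=\beta_\kappa$.

{\it The normal variable.} Let $\psi=m(\lambda)-g_\lambda$, so that
$\int_0^1\psi^2=v(\lambda)$. Integration by parts shows that
$\int_0^1\psi\,d\mathcal W$ is $\mathcal N^{(1)}_\kappa$ in case (a) and
$\mathcal N^{(2)}$ in case (b). The distribution function $F_n$ of $Z_n$ is
continuous. With $\Phi$ the standard normal distribution function,
$N=\sqrt{v(\lambda)}\,\Phi^{-1}(F_n(Z_n))$ is thus exactly
$\mathcal N(0,v(\lambda))$. By \eqref{Z},
$\sqrt{v(\lambda)}\,\Phi^{-1}(F_n(z))\to z$ locally uniformly, so $Z_n=N+o_p(1)$.
Take a Wiener process $\mathcal W_0$ independent of the sample, let
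$N_0=\int_0^1\psi\,d\mathcal W_0$, and set
\[
\mathcal W(u)=\Big\{\mathcal W_0(u)-\frac{N_0}{v(\lambda)}\int_0^u\psi\Big\}
+\frac{N}{v(\lambda)}\int_0^u\psi .
\]
The process in braces is jointly Gaussian with $N_0$ and uncorrelated with it,
hence independent of it. It is also independent of $N$, and $N=_dN_0$. So
$\mathcal W$ is a standard Wiener process, and $\int_0^1\psi\,d\mathcal W=N$.

{\it The remainder.} Let $M_n$ be the sum of the normal term and the bias term
in (a) or (b). We have shown that $v(\lambda)(\hat\xi-\xi)=M_n+o_p(\eta_n)$, and
the multiplicative form follows once $\eta_n/M_n=O_p(1)$. Note that $\mu>0$. For
$\lambda=\infty$ this was seen above. For $\lambda<\infty$, concavity gives
$\phi(y)\ge y\phi(\lambda)/\lambda$ on $[0,\lambda]$, whence
$\mu\ge v(\lambda)\phi(\lambda)/\lambda$ by \eqref{mv}. Put
$\theta_n=1/(\eta_n\sqrt k)\in[0,1]$. Then $M_n/\eta_n$ is normal, with standard
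deviation $\theta_n\xi\sqrt{v(\lambda)}$ and mean of absolute value
$(1-\theta_n)(\mu+o(1))$. These laws are tight, and each of their limit points is
a non-degenerate normal law or a point mass at $\pm\mu$. None has an atom at
zero, so $\eta_n/M_n=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Remark 2]
This is not needed for Theorem 1. Suppose that, as in the original proof,
\[
\max_{j\le k}\Big|\sqrt k\Big(\frac nkU_{j,n}-\frac jk\Big)
-\mathcal W\Big(\frac jk\Big)\Big|\to_p0 .
\]
It suffices to show that $Z_n=\int_0^1\psi\,d\mathcal W+o_p(1)$. Let
$\mathcal B(u)=\mathcal W(u)-u\mathcal W(1)$. Both $U_{1,n}$ and
$U_{k+1,n}-U_{k,n}$ are $O_p(1/n)$. So, uniformly in $j<k$, the $j$th smallest of
the $V_i$ is
\[
\frac{U_{j+1,n}-U_{1,n}}{U_{k+1,n}-U_{1,n}}
=\frac jk+\frac{\mathcal B(j/k)+o_p(1)}{\sqrt k}.
\]
For fixed $x<\infty$ the function $g_x$ is smooth on $[0,1]$. Taylor's formula
and integration by parts give
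\begin{align*}
\frac1{\sqrt k}\sum_{i<k}\{g_x(V_i)-m(x)\}
&=\int_0^1g_x'(u)\mathcal B(u)\,du+o_p(1)\\
&=\int_0^1\{m(x)-g_x\}\,d\mathcal W+o_p(1).
\end{align*}
Replacing $x$ by $\lambda$ changes the left hand side and the last integral by
variables with second moments at most $\varepsilon(x)^2$, for every $n$. Letting
$x\to\lambda$ proves the claim.
\end{proof}

\end{document}
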